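# Sampling noise decides who survives: lock-in, minimal covers and monopoly in multi-learner retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing online services train on data supplied by the users who choose them. Dean, Curmei, Ratliff, Morgenstern and Fazel classified the stable equilibria of this feedback loop when learners see population risks, and asked what happens when they see samples. We determine the almost sure outcome when learners minimize empirical risk on their accumulated data and users move toward the best service at a geometric rate.

For smooth, strongly convex risks with noisy gradients, the market locks into a strict segmentation after finitely many rounds, from every initial state and without any genericity assumption. For least squares with a common ground truth, where the population theory makes no prediction, the possible limits are exactly the *minimal covers* of the subpopulations by subspaces: each learner masters the span of its captive users and no subpopulation outside it. Cumulative regret is asymptotic to $\log T$ times the total dimension of the cover, so competition can multiply it by nearly the number of learners. If users choose query by query and features are spread in all directions, exactly one learner is consistent.

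## 1 Introduction

A service that predicts well for some group attracts that group, collects its data, and becomes better still at serving it. Dean et al. (2022) showed that the total risk of users is a potential function for this loop, and used it to describe the stable equilibria. Their results are local, and their learners see exact risks. They left open both the finite sample dynamics and the classification of non-isolated minima of the total risk.

Consider two language model providers whose models are large enough to serve every user perfectly, given enough data. Population risks say nothing about this market: both providers can reach the optimum, and then every division of users is equally good. Real providers, however, have estimation errors. Users react to those errors, and their reactions decide whose errors get corrected. As we will see, this effect never washes out.

Our first contribution, in Section 4.1, is a global theorem for arbitrary heterogeneous subpopulations. The sampled market almost surely stops switching and converges to a strict segmentation. Sampling noise eliminates every tie and every balanced equilibrium. Our second contribution, in Sections 4.2 and 4.3, classifies the outcomes when one linear model fits everybody. The outcome is then governed by the way knowledge of some users transfers to others. Our third contribution, in Section 4.4, is an exact formula for the welfare cost of competition in that regime.

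The proofs share one device. At a late time, we alter the law of future data so as to push a learner by a fixed number of standard errors. This costs bounded relative entropy, so it cannot change the limiting probability of any outcome. An outcome that such a push destroys must therefore have probability zero.

## 2 Related Work

**Learning under User Choice.** The model and the total risk potential come from Dean et al. (2022). Su and Dean (2024) and Narang et al. (2026) study streaming gradient descent on a continuous population and prove convergence to the set of stationary points of a potential. They do not determine which stationary points can be limits. Narang et al. also construct poor equilibria driven by brand loyalty. Ginart et al. (2021) study learners who accumulate samples, as ours do, and exhibit distributions on which competition increases error. Their users select on the realized label, which biases the training data. In our linear models the labels are unbiased, and the conclusions hold with probability one on every instance.

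**Retention and Lock-In.** Hashimoto et al. (2018) and Saig and Rosenfeld (2025) show how a single learner selects among user groups. Here the learners are selected as well. Lock-in under increasing returns goes back to Arthur (1989), and Aridor et al. (2020) describe data starvation among competing bandit algorithms.

**Stochastic Approximation and Adaptive Regression.** Theorems on avoiding unstable equilibria (Pemantle, 1990; Brandière and Duflo, 1996) need a smooth drift with a repelling direction. Our drift is discontinuous, each learner runs on its own clock, and some of the states we exclude are global minima of the potential. Our supermartingale argument descends from MacQueen (1967), and our changes of measure from Lai and Robbins (1985). We also use the least squares recursion of Lai and Wei (1982) and Wei (1987), the Bayesian embedding of Sternby (1977), and a bound in the spirit of Stewart (1989). Lai and Robbins (1982) showed that feedback can make a single least squares estimator inconsistent.

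## 3 Framework and Setting

There are $n$ subpopulations with sizes $\beta_i>0$ summing to one, and $m\ge2$ learners with parameters $\Theta=(\theta_1,\dots,\theta_m)$, $\theta_j\in\mathbb R^d$. Subpopulation $i$ has data distribution $\mathcal D_i$ and risk $\mathcal R_i(\theta)=\mathbb E_{z\sim\mathcal D_i}\ell(\theta;z)$. It allocates a fraction $\alpha_{ij}$ of its participation to learner $j$. The total risk is
$$\mathcal R^{\sf total}(\alpha,\Theta)=\sum_{i,j}\beta_i\alpha_{ij}\mathcal R_i(\theta_j).$$
Learner $j$ is *best* for $i$ if it minimizes $\mathcal R_i(\theta_j)$ among the learners.

### 3.1 Sampled dynamics of learners and subpopulations

In round $t=0,1,\dots$, a pair $(i_t,j_t)$ is drawn with probabilities $\beta_i\alpha^t_{ij}$, and learner $j_t$ receives a fresh sample $z_t\sim\mathcal D_{i_t}$. For a fixed $\lambda>0$, the parameter $\theta_j^t$ minimizes
$$L_j^t(\theta)=\frac\lambda2|\theta-\theta_j^0|^2+\sum_{s<t:\,j_s=j}\ell(\theta;z_s).$$

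**Definition 3.1 (Responsive subpopulations).** The allocation $\alpha^t$ may be any function of the history such that, for some $\rho\in(0,1/m]$ and all $i,j$ and $t\ge1$:

- if $j$ is best for $i$ at $\Theta^t$, then $\alpha^t_{ij}\ge\rho$;
- otherwise, $\alpha^t_{ij}=a\,\alpha^{t-1}_{ij}$ for some $a\in\{0\}\cup[\rho,1-\rho]$.

Such updates are risk minimizing in the sense of Dean et al. They include best response with evenly split ties, with or without inertia, and the inertia may differ between subpopulations. They do not include multiplicative weights.

### 3.2 Losses and limit states

**Assumption A (General risks).** Each $\ell(\cdot;z)$ is convex and $C^3$. Its first three derivatives are bounded on bounded sets, uniformly in $z$. Each $\mathcal R_i$ has a minimizer, and for all $\theta$,
$$\nabla^2\mathcal R_i(\theta)\succ0,\qquad \operatorname{Cov}_{z\sim\mathcal D_i}\nabla\ell(\theta;z)\succ0 .$$

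This covers least squares and logistic regression with bounded data, full rank features and noisy labels. Nothing is assumed about how the subpopulations relate to one another.

**Assumption B (Common ground truth).** The loss is $\frac12(y-\langle\theta,x\rangle)^2$. In every subpopulation, $x$ is bounded and $y=\langle\theta^\circ,x\rangle+\xi$ with independent $\xi\sim\mathcal N(0,1)$. The features of subpopulation $i$ span a subspace $U_i\ne\{0\}$. The initial state $\Theta^0$ has a density and is independent of the data.

**Definition 3.2 (Strict segmentation).** A state $\Theta$ is a *strict segmentation* if every $i$ has a unique best learner $\gamma(i)$, and every $j$ in the image of $\gamma$ minimizes $\sum_{i:\gamma(i)=j}\beta_i\mathcal R_i$.

Once unused learners are removed, such a state is asymptotically stable for the population dynamics (Dean et al., Theorem 4.6).

**Definition 3.3 (Minimal cover).** Subspaces $(W_1,\dots,W_m)$ form a *cover* if every $U_i$ lies in some $W_j$. Subpopulation $i$ is *captive* to $j$ if $W_j$ is the only one containing $U_i$. The cover is *minimal* if each $W_j$ is spanned by the $U_i$ of its captives. Equivalently, no $W_j$ can be shrunk.

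## 4 Main Results

Full proofs are in Appendix B.

### 4.1 Almost Sure Segmentation

**Theorem 4.1.** *Suppose Assumption A holds and subpopulations are responsive. From every initial state, $\Theta^t$ almost surely converges to a strict segmentation, and $j_t=\gamma(i_t)$ for all but finitely many $t$.*

*Conversely, started at any strict segmentation with the corresponding allocation, the market converges to it with probability tending to one as $\lambda\to\infty$.*

*Proof Sketch.* Total risk is almost a supermartingale. It loses an extra amount whenever a subpopulation is split between learners that are not optimal for it, because noise opens a risk difference that users exploit. This forces the parameters to converge.

Suppose the limit has a tie, and the slowest surviving learner involved has $N$ samples. We show that only $O(1/N)$ of total risk remains to be lost. Now push that learner by a large multiple of $N^{-1/2}$. Either the total risk falls $N^{-1/2}$ below its limit, or the learner becomes worse than a rival for all its users. Neither is compatible with the supposed limit. ∎

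**Corollary 4.2.** *If, in addition, all $\mathcal R_i$ have the same minimizer, then almost surely one learner receives all but finitely many samples, and no other learner converges to that minimizer.*

Indeed, every survivor converges to the common minimizer, and strictness allows only one learner there. In the noiseless version of this situation, Dean et al. (Appendix D.2) find balanced markets that are unstable, stable or asymptotically stable, depending on the update rule.

### 4.2 Captive Users and Minimal Covers

When features are confined to subspaces, a learner can be exact on some subpopulations and wrong on others.

**Theorem 4.3.** *Suppose Assumption B holds and subpopulations are responsive. Almost surely $\Theta^t$ converges, and there is a minimal cover $(W_j)$ for which the following are equivalent for all $i,j$:*

1. *$U_i\subseteq W_j$;*
2. *$\mathcal R_i(\theta_j^t)\to\mathcal R_i(\theta^\circ)$;*
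3. *learner $j$ receives infinitely many samples from subpopulation $i$.*

*Conversely, every minimal cover arises with probability arbitrarily close to one under a suitable initial law.*

*Proof Sketch.* If the learned cover is not minimal, some learner knows a direction that matters only to users who have an accurate alternative. Pushing it in that direction loses those users for good. The key estimate bounds the error on well-sampled subspaces regardless of how unevenly the other subspaces are sampled. ∎

Thus a learner can keep competing for a group only if its captive users already teach it everything that group needs. This can happen, so the positive definiteness in Theorem 4.1 cannot be dropped.

**Example 4.4 (Perpetual switching).** Let $u_1,u_2,u_3$ be a basis of $\mathbb R^3$. Take five subpopulations with constant features $u_1$, $u_1+u_3$, $u_2$, $u_2+u_3$ and $u_3$. Then $\operatorname{span}(u_1,u_3)$ and $\operatorname{span}(u_2,u_3)$ form a minimal cover. When it arises, the fifth subpopulation switches between the two learners forever.

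### 4.3 Individual Choice and Monopoly

Under *individual choice*, the features $x_t$ are i.i.d., and user $t$ picks a learner minimizing $|\langle\theta_j^t-\theta^\circ,x_t\rangle|$, with a fixed rule for ties. For $d\ge2$, even a poor learner is exactly right on a hyperplane of queries, so it need not run out of data. This does not save it.

**Theorem 4.5.** *Suppose Assumption B holds under individual choice. Suppose that $c\le|x|\le C$ and $\mathbb P(|\langle v,x\rangle|\le a)\le Ca$ for constants $c,C>0$, all unit $v$ and all $a>0$. Almost surely, one learner converges to $\theta^\circ$ and its share of the samples tends to one. Every other learner converges to a limit different from $\theta^\circ$.*

*Proof Sketch.* At suitable times some learner is both accurate and well informed. We push all of its rivals. A rival that collects enough data to complete the push becomes unattractive, and one that does not has a vanishing share anyway. In both cases its users suffer only finite total error. The next proposition finishes the argument. ∎

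Write $p_t=\langle\theta^t_{j_t}-\theta^\circ,x_t\rangle$ for the error experienced by user $t$.

**Proposition 4.6 (No learning at finite cost).** *In the setting of Theorem 4.5, almost surely on $\{\sum_{t:j_t=j}p_t^2<\infty\}$, the parameter $\theta_j^t$ converges to a limit different from $\theta^\circ$.*

### 4.4 Social Welfare

**Theorem 4.7.** *In the setting of Theorem 4.3, almost surely*
$$\frac1{\log T}\sum_{t<T}p_t^2\longrightarrow\sum_{j=1}^m\dim W_j .$$
*In the setting of Theorem 4.5, the limit is $d$.*

A monopolist attains $\dim\sum_iU_i$, and no cover has smaller total dimension. On the other hand, for $d\ge2$, take $m$ generic hyperplanes, each spanned by $d-1$ captive subpopulations. The limit is then $m(d-1)$ instead of $d$. Dean et al. showed that an additional learner helps when users' optimal models conflict. With a common ground truth, additional learners cannot improve the leading term of regret, and users pay for every dimension that is learned twice.

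## 5 Discussion

Dean et al. expected noisy trajectories to approach their stable equilibria with high probability. For the dynamics studied here, Theorem 4.1 proves this with probability one, provided the market is allowed to shed learners. Theorems 4.3 and 4.5 describe an effect that population risks cannot detect. A service with a correct model and unbiased labels can remain wrong forever, because the users who would expose its errors go elsewhere.

Several questions remain open. We give no bound on the lock-in time. Users who run multiplicative weights remember past performance, and may support other limits. We also do not treat conflicting optima together with rank deficient features, or learners who discard old data.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- G. Aridor, Y. Mansour, A. Slivkins, Z. S. Wu (2020). Competing bandits: the perils of exploration under competition. arXiv:2007.10144.
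- W. B. Arthur (1989). Competing technologies, increasing returns, and lock-in by historical events. *Economic Journal*.
- O. Brandière, M. Duflo (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré*.
- S. Dean, M. Curmei, L. J. Ratliff, J. Morgenstern, M. Fazel (2022). Emergent specialization from participation dynamics and multi-learner retraining. arXiv:2206.02667, version of April 2024.
- L. Dubins, L. Savage (1965). A Tchebycheff-like inequality for stochastic processes. *PNAS*.
- A. Ginart, E. Zhang, Y. Kwon, J. Zou (2021). Competing AI: how does competition feedback affect machine learning? *AISTATS*.
- T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang (2018). Fairness without demographics in repeated loss minimization. *ICML*.
- Yu. Kabanov, R. Liptser, A. Shiryaev (1977). On the question of absolute continuity and singularity of probability measures. *Math. USSR Sbornik*.
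- T. L. Lai, H. Robbins (1982). Iterated least squares in multiperiod control. *Adv. Appl. Math.*
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*
- T. L. Lai, C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*
- J. MacQueen (1967). Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium*.
- A. Narang, S. Dean, L. J. Ratliff, M. Fazel (2026). Dynamics of learning under user choice: overspecialization and peer-model probing. *UAI*.
- R. Pemantle (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*
- E. Saig, N. Rosenfeld (2025). Evolutionary prediction games. arXiv preprint.
- J. Sternby (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control*.
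- G. W. Stewart (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.*
- J. Su, S. Dean (2024). Learning from streaming data when users choose. *ICML*.
- C. Z. Wei (1987). Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.*

## A Preliminaries

### A.1 Notation

Let $\mathcal F_t$ be the history before round $t$, and $\mathbb E_t$ the corresponding conditional expectation. Let $N_{ij}^t$ count the samples that $j$ has received from $i$, and put $N_j^t=1+\sum_iN_{ij}^t$. We often omit the superscript $t$. We may assume that each pair $(i,j)$ reads its samples in order from its own i.i.d. *tape*.

Positive constants $c,C$ may change between occurrences. Constants $K,K',K_1,\dots$ may also depend on an error probability $\varepsilon$. None depends on time, on the scale $N$, or on the size $\kappa$ of a push. We write "$X_N\le O_P(a_N)$ on $A$" if the variables $\mathbf 1_A(X_N/a_N)_+$ are tight.

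### A.2 Background

We use three standard inequalities.

**(I)** (Dubins and Savage, 1965.) A square integrable martingale $S$ started at zero satisfies $\mathbb P(\exists t:S_t\ge a\langle S\rangle_t+b)\le1/(1+ab)$ for $a,b>0$.

**(II)** A sum $S$ of nonnegative adapted terms with compensator $\hat S$ satisfies $\mathbb P(S\ge a,\hat S\le b)\le b/a$. In particular, $S<\infty$ almost surely on $\{\hat S<\infty\}$.

**(III)** (Abbasi-Yadkori et al., 2011, Theorem 1.) Let $x_s$ be predictable and $\xi_s$ conditionally standard normal. Put $Z_t=\sum_{s<t}x_s\xi_s$ and $M_t=M_0+\sum_{s<t}x_sx_s^\top$, with $M_0\succ0$. With probability at least $1-\varepsilon$, for all $t$,
$$Z_t^\top M_t^{-1}Z_t\le\log(\det M_t/\det M_0)+2\log(1/\varepsilon).$$

**Lemma A.1 (Late changes of measure).** *Let $\tau_N\ge N-1$ be stopping times, possibly infinite. Let $\mathbb P_N$ be laws of the process that agree with $\mathbb P$ on $\mathcal F_{\tau_N}$ and satisfy $\sup_N\mathrm{KL}(\mathbb P_N\|\mathbb P)<\infty$.*

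*(a) If $\mathbb P(B_N)\to0$, then $\mathbb P_N(B_N)\to0$.*

*(b) For every event $A$, $\mathbb E|\mathbb P_N(A\mid\mathcal F_{\tau_N})-\mathbf 1_A|\to0$. Hence $\mathbb P_N(A\cap E)-\mathbb P(A\cap E)\to0$ uniformly over $E\in\mathcal F_{\tau_N}$.*

*Proof.* Data processing gives $\mathbb P_N(B)\log(1/\mathbb P(B))\le\mathrm{KL}(\mathbb P_N\|\mathbb P)+\log2$, which proves (a). For (b), choose $A_N\in\mathcal F_{N-1}$ with $\mathbb P(A\triangle A_N)\to0$. Then $\mathbb E|\mathbb P_N(A\mid\mathcal F_{\tau_N})-\mathbf 1_{A_N}|\le\mathbb P_N(A\triangle A_N)\to0$ by (a). ∎

The next lemma is a form of the criterion of Kabanov et al. (1977).

**Lemma A.2.** *Suppose two laws $P',P$ differ only in the conditional distributions of the labels. Suppose the conditional relative entropies of $P'$ with respect to $P$ are summable on an event $E$. If $P(E)=0$, then $P'(E)=0$.*

*Proof.* Follow $P'$ until the sum is about to exceed $b$, and follow $P$ afterwards. The resulting law has relative entropy at most $b$ with respect to $P$, so it gives $E$ probability zero. It agrees with $P'$ on the event that the sum never exceeds $b$. Let $b\to\infty$. ∎

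### A.3 Properties of ridge regression

Under Assumption B, fix a learner and condition on $\Theta^0$. Put $e=\theta-\theta^\circ$, $M=\lambda I+\sum xx^\top$ and $Z=\sum x\xi$, summing over its samples. Then $Me=\lambda e^0+Z$.

For a new sample, let $h=x^\top M^{-1}x\le C$ and $p=\langle e,x\rangle$. The updates of $M^{-1}$ and $V=e^\top Me$ are
$$M_+^{-1}=M^{-1}-\frac{M^{-1}xx^\top M^{-1}}{1+h},\qquad V_+=V+\frac{h\xi^2+2p\xi-p^2}{1+h}.\tag{1}$$
Taking traces in the first identity and using $\det M_+=(1+h)\det M$, we obtain
$$\sum h^2\le C,\qquad \sum\frac h{1+h}=\log\det M+O(1).\tag{2}$$

Suppose the learner has read $k_i$ entries of tape $i$. Let $Z_i(k_i)\in U_i$ be their contribution to $Z$. Define $W(k)=\operatorname{span}\{U_i:k_i\ge k\}$ and
$$\omega(k)=\frac{\lambda|e^0|}{1+k}+\sum_i\sup_s\frac{|Z_i(s)|}{1+\max(k,s)}.$$
The function $\omega$ is finite and nonincreasing. Kolmogorov's inequality on dyadic blocks gives $\omega(k)=O_P(k^{-1/2})$. The law of the iterated logarithm gives $\omega(k)^2=O(\log\log k/k)$ almost surely.

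**Lemma A.3.** *There is an almost surely finite $\Gamma$, depending only on the features on the tapes, with the following property. For all counts $(k_i)$ and all $k\ge0$, the orthogonal projection $P$ onto $W(k)$ satisfies*
$$\|PM^{-1}\|\le\frac\Gamma{1+k},\qquad|PM^{-1}(\lambda e^0+Z)|\le\Gamma\omega(k).$$

*Proof.* Constants here may depend on the tapes. Write $P_i$ for the projection onto $U_i$. The law of large numbers gives $M\succeq c(I+\sum_ik_iP_i)$ for all counts.

Order $k_1\ge\dots\ge k_n$, and set $k_{n+1}=0$ and $U_{n+1}=\mathbb R^d$. Let $\Pi_l$ project onto the orthogonal complement of $U_1+\dots+U_{l-1}$ in $U_1+\dots+U_l$. Put $D=\sum_l(1+k_l)\Pi_l$. Since $\sum_{i\le l}P_i\succeq c\Pi_l$, we have $M\succeq cD$. Since $\Pi_l$ annihilates $U_i$ for $i<l$, we have $\|\Pi_lM\|\le C(1+k_l)$.

Thus $B=D^{-1}M$ has bounded norm and determinant bounded below, so its inverse is bounded. The first claim follows from $M^{-1}P=B^{-1}D^{-1}P$. By symmetry of $M$, it implies $\|PM^{-1}P_i\|\le\Gamma/(1+\max(k,k_i))$, which gives the second. ∎

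## B Full Proofs of Main Results

### B.1 Almost sure segmentation

*Proof of Theorem 4.1.*

**Step 0: Localization.** On a large sphere, $\langle\nabla\mathcal R_i(\theta),\theta\rangle\ge1$ for all $i$. The uniform law of large numbers on each tape therefore shows that the iterates are almost surely bounded. It also shows that on any fixed ball, $\nabla^2L_j^t/N_j^t$ has a positive random lower bound, uniformly in $t$.

For integers $R,R'$, let $\sigma$ be the first time that some $|\theta_j|$ exceeds $R$, or that $\nabla^2L_j\succeq N_jI/R'$ fails on the ball of radius $R+1$. It suffices to argue on $\{\sigma=\infty\}$ for each pair $R,R'$. For $t<\sigma$ and $j=j_t$, expanding the optimality condition gives
$$\theta_j^{t+1}-\theta_j^t=-H_j^{-1}\nabla\ell(\theta_j^t;z_t)+O(N_j^{-2}),\tag{3}$$
where $H_j=\nabla^2L_j^t(\theta_j^t)$ lies between $cN_jI$ and $CN_jI$.

**Step 1: Dissipation.** Put $\Phi_t=\mathcal R^{\sf total}(\alpha^t,\Theta^t)$ and $\mathcal E(\Theta)=\sum_i\beta_i\min_j\mathcal R_i(\theta_j)$. Define
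$$w_j=\sum_i\beta_i\alpha_{ij},\qquad G_j=\sum_i\beta_i\alpha_{ij}\nabla\mathcal R_i(\theta_j),$$
$$F_j=\sum_i\alpha_{ij}(1-\alpha_{ij})|\nabla\mathcal R_i(\theta_j)|,\qquad D_j=|G_j|^2+w_jF_j .$$
Let $X_t=\mathcal R^{\sf total}(\alpha^t,\Theta^{t+1})-\Phi_{t+1}$ be the gain from the users' update. By responsiveness, it lies between $\rho$ and $1$ times $\mathcal R^{\sf total}(\alpha^t,\Theta^{t+1})-\mathcal E(\Theta^{t+1})$.

Condition on $\mathcal F_t$ and $j_t=j$. For each $i$ with $0<\alpha_{ij}<1$,
$$X_t\ge\rho\beta_i\alpha_{ij}(1-\alpha_{ij})\,|\mathcal R_i(\theta_j^{t+1})-r|,$$
where $r$, the $\alpha$-weighted mean risk of the other learners, is fixed under the conditioning. The vector $\nabla\ell(\theta_j;z_t)$ is bounded and has covariance at least $cI$. So each of its unit projections has mean distance at least $c$ from any constant. By (3), the mean of $|\mathcal R_i(\theta_j^{t+1})-r|$ is at least $c|\nabla\mathcal R_i(\theta_j)|/N_j-C/N_j^2$.

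Moreover,
$$\Phi_{t+1}-\Phi_t=\langle G_{j_t},\theta_{j_t}^{t+1}-\theta_{j_t}^t\rangle+O(N_{j_t}^{-2})-X_t,\tag{4}$$
and $\mathbb E_t[\mathbf 1_{j_t=j}\nabla\ell(\theta_j;z_t)]=G_j$. With $\chi_t=\sum_jw_j/N_j^2$, we conclude that
$$\mathbb E_t[\Phi_{t+1}-\Phi_t]\le-c\sum_j\frac{D_j}{N_j}-\frac12\mathbb E_tX_t+C\chi_t.\tag{5}$$
The count $N_j$ increases with probability $w_j$. Hence, from any stopping time $s$, the conditional mean of $\sum_{t\ge s}w_j/N_j^2$ is at most $2/N_j^s$. As $\Phi$ is bounded up to $\sigma$, it follows that $\sum_{t<\sigma}(\chi_t+\sum_jD_j/N_j)<\infty$ almost surely.

**Step 2: Convergence.** For nonempty $S\subseteq[n]$, let $\theta(S)$ minimize $\mathcal R_S=\sum_{i\in S}\beta_i\mathcal R_i$. Let $\mathcal T$ be the finite set of these points.

Call $j$ *active* if $S=\{i:\alpha_{ij}\ge\rho^2\}$ is nonempty. In that case $w_j\ge c$ and $|\alpha_{ij}-\mathbf 1_{i\in S}|\le C\alpha_{ij}(1-\alpha_{ij})$. Hence $|\nabla\mathcal R_S(\theta_j)|\le|G_j|+CF_j$, and
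$$F_j+|\theta_j-\theta(S)|^2\le CD_j.\tag{6}$$
An inactive learner is best for nobody. So $k$ rounds into an inactive stretch, $w_j\le(1-\rho)^k$. By then $\theta_j$ has moved at most $Ck/N_j$, with $N_j$ evaluated at the start of the stretch. Charging each stretch to the preceding active round gives, for all $s\le s'\le\sigma$,
$$\sum_{s\le t<s'}\frac{w_j\operatorname{dist}(\theta_j,\mathcal T)^2}{N_j}\le\frac C{N_j^s}+C\sum_{s\le t<s'}\Big(\frac{D_j}{N_j}+\frac{w_j}{N_j^2}\Big).\tag{7}$$

Suppose $j$ receives infinitely many samples, and let $d_k$ be its distance to $\mathcal T$ when $N_j=k$. By (7) and (II), $\sum_kd_k^2/k<\infty$. Also $|d_{k+1}-d_k|\le C/k$. If $d_k\ge2a$, the next $cak$ terms therefore contribute at least $ca^3$ to the sum. So $d_k\to0$, and $\theta_j$ converges to a point of $\mathcal T$. Every other learner is eventually constant.

**Step 3: A tied limit.** It remains to exclude ties. Fix a time $T$, a set $J$ of learners, and points $\bar\theta_j\in\mathcal T$ for $j\in J$. Condition on $\mathcal F_T$, and put $\bar\theta_j=\theta_j^T$ for $j\notin J$. Constants may now depend on $\bar\Theta$.

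Call $(i,j)$ an *edge* if $j$ is best for $i$ at $\bar\Theta$. Call $i$ *shared* if it has at least two edges, and assume that some $i$ is shared. Call $j\in J$ *contested* if it has an edge to a shared subpopulation. Write $\delta=\Theta-\bar\Theta$ and $g_{ij}=\nabla\mathcal R_i(\bar\theta_j)$.

Fix a neighborhood of $\bar\Theta$ in which best learners occur only along edges and $|g_{ij}|\le2|\nabla\mathcal R_i(\theta_j)|$. Require also that each $|\delta_j|$ is below a third of the minimal spacing of $\mathcal T$. Let $\sigma$ also stop the process at the first $t\ge T$ when $\Theta^t$ is outside this neighborhood, or when an uncontested $k\in J$ has $N_k<\beta_{\min}t/2$.

Let $A$ be the event that $\sigma=\infty$, $\Theta^t\to\bar\Theta$, every learner in $J$ receives infinitely many samples, and no other learner receives any from time $T$ on.

On a convergent trajectory, allocations along non-edges of the limit decay geometrically, so non-edges carry finitely many samples. An uncontested learner with infinitely many samples therefore eventually owns a whole subpopulation. Consequently, countably many events of the form $A$ cover almost all trajectories with a tied limit. It suffices to show that $\mathbb P(A)=0$. We may assume that a contested learner exists, since a shared subpopulation must send its samples somewhere.

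Modify the process so that learners outside $J$ discard their samples from time $T$ on. This changes nothing on $A$. The estimates above remain valid, with sums over $J$ only.

**Step 4: Little risk remains to be lost.** Let $\tau=\tau_N\ge N-1$ be the first time all contested learners have $N_j\ge N$, where $N$ is large. For $\tau\le t<\sigma$, all counts in $J$ are at least $cN$.

In each round, $\Phi-\mathcal E$ grows by at most $C/N_{j_t}$ if $j_t\in J$, and then contracts by $1-\rho$. Counts change by at most one per round, so looking back $cN/2$ rounds gives
$$0\le\Phi_t-\mathcal E(\Theta^t)\le C/N,\qquad X_t\le C/N\qquad(\tau\le t<\sigma).\tag{8}$$

Define
$$b_j=\Big|\sum_i\beta_i\alpha_{ij}g_{ij}\Big|,\qquad q_t=\sum_{j\in J}\frac{b_j+w_j|\delta_j|^2}{N_j}.$$
For active $j$ we have $b_j\le|\nabla\mathcal R_S(\bar\theta_j)|+CF_j\le CD_j$. Indeed, if the gradient is nonzero, then $\theta(S)\ne\bar\theta_j$, and (6) gives $D_j\ge c$.

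When $j$ becomes inactive, every share that was at least $\rho$ must drop to zero, by Definition 3.1. The other shares satisfy $\sum\alpha_{ij}|g_{ij}|\le CF_j$ at the last active round, and then decay geometrically. The argument for (7) thus gives, for $\tau\le s\le s'\le\sigma$,
$$\sum_{s\le t<s'}q_t\le\frac CN+C\sum_{s\le t<s'}\Big(\sum_j\frac{D_j}{N_j}+\chi_t\Big).\tag{9}$$

For a small $\eta>0$, put $Y_t=\Phi_t-\mathcal E(\bar\Theta)-\eta|\delta^t|^2$. Since $|G_j|\le b_j+Cw_j|\delta_j|$, equation (3) gives
$$\mathbb E_t\big[|\delta^{t+1}|^2-|\delta^t|^2\big]\ge-C(q_t+\chi_t).$$
Equations (3), (4) and (8) give
$$N\operatorname{Var}_t(Y_{t+1})\le C\Big(\sum_j\frac{D_j}{N_j}+q_t+\chi_t+\mathbb E_tX_t\Big).$$
By (5) and (9), we can therefore fix $\eta,a>0$ so small that
$$\sum_{s\le t<s'}\big(\mathbb E_t[Y_{t+1}-Y_t]+aN\operatorname{Var}_t(Y_{t+1})+aq_t\big)\le\frac CN+C\sum_{s\le t<s'}\chi_t .$$
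The right side is $O_P(1/N)$, uniformly in $s'$. Apply (I) to the martingale part of $Y$, and use that $Y_t\to0$ on $A$. For any stopping times $s=s_N\ge\tau$ that are finite on $A$, we obtain
$$0\le a\sum_{t\ge s}q_t\le Y_s+O_P(1/N)\quad\text{on }A.\tag{10}$$

Next we bound $Y_\tau$ from above. Let $\Lambda_j=L_j^t-\sum_iN_{ij}\mathcal R_i$. Since $\theta_j$ minimizes $L_j^t$,
$$\sum_iN_{ij}\big(\mathcal R_i(\theta_j)-\mathcal R_i(\bar\theta_j)\big)\le\Lambda_j(\bar\theta_j)-\Lambda_j(\theta_j)\le|\nabla\Lambda_j(\bar\theta_j)||\delta_j|+o(t)|\delta_j|^2,$$
by the uniform law of large numbers for Hessians. Uniformly over $t\ge N-1$, both $|\nabla\Lambda_j(\bar\theta_j)|/t$ and $|\sum_jN_{ij}/t-\beta_i|$ are $O_P(N^{-1/2})$ on $A$. This follows from Kolmogorov's inequality on dyadic blocks.

Sum over $j$, divide by $t$, and recall that non-edges carry finitely many samples. On $A$ this gives
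$$\mathcal E(\Theta^\tau)-\mathcal E(\bar\Theta)\le O_P(N^{-1/2})|\delta^\tau|+o(1)|\delta^\tau|^2+O_P(1/N).$$
With (8), it follows that $Y_\tau\le-\frac\eta2|\delta^\tau|^2+O_P(1/N)$. Now (10) yields
$$|\delta^\tau|^2+\sum_{t\ge\tau}q_t\le O_P(1/N)\quad\text{on }A.\tag{11}$$

**Step 5: The push.** Choose a contested $j$ with $N_j^\tau=N$. We choose a direction $v$ according to two cases.

*Case 1: some shared $i$ with an edge to $j$ has $g_{ij}\ne0$.* Consider two assignments of the subpopulations along edges that differ only in whether $i$ goes to $j$. In at least one of them, the set $S$ assigned to $j$ has $v:=\sum_{l\in S}\beta_lg_{lj}\ne0$. Using that assignment,
$$\mathcal E(\Theta)-\mathcal E(\bar\Theta)\le\langle v,\delta_j\rangle+C|\delta_j|^2+C\sum_{k\ne j}|\delta_k|.\tag{12}$$

*Case 2: every such $g_{ij}$ vanishes.* Then $\bar\theta_j$ is the unique minimizer of a shared subpopulation's risk, so $\bar\theta_k=\bar\theta_j$ for some $k\ne j$. Every subpopulation with an edge to $j$ is therefore shared, and has minimizer $\bar\theta_j$. Before $\sigma$, learner $j$ can thus be best for someone only if $|\delta_j|\le C|\delta_k|$. Let $v$ be a fixed unit vector.

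For $k\in J$, put $\Xi_k=\nabla L_k^t(\bar\theta_k)$. Then $\Xi_k=-\hat H_k\delta_k$, where the averaged Hessian $\hat H_k$ lies between $cN_kI$ and $CN_kI$. Given $\mathcal F_t$ and $j_t=k$, the increment of $\Xi_k$ is $\mu_t+\zeta_t$. Here $|\mu_t|=b_k/w_k$, and $\zeta_t$ is bounded and centered, with covariance $\mathsf C_t\succeq cI$.

Define $\mathbb P_N$ by multiplying the conditional law of each of the first $N$ samples of $j$ from time $\tau$ on, and before $\sigma$, by
$$1+\kappa N^{-1/2}\langle\mathsf C_t^{-1}v,\zeta_t\rangle .$$
For large $N$ this is a probability density. It gives $\zeta_t$ mean $\kappa N^{-1/2}v$, and $\mathrm{KL}(\mathbb P_N\|\mathbb P)\le C\kappa^2$.

Fix $\varepsilon>0$. For $K$ large, the following hold on $A$, outside an event of $\mathbb P_N$-probability $2\varepsilon+o(1)$.

- $|\delta^\tau|\le KN^{-1/2}$, by (11) and Lemma A.1(b).
- $\sum_{t\ge\tau}|\mu_t|/N_{j_t}\le N^{-3/4}$, by (11), (II) and Lemma A.1(a).
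- For all $k\in J$ and $t\ge\tau$, the sum of the $\mathbb P_N$-centered noise terms received by $k$ since $\tau$ has norm at most $KN_k^tN^{-1/2}$. To see this, divide each term by the current $N_k$. The resulting martingale has variance at most $C/N$. Apply Doob's inequality and sum by parts.

Consequently $|\delta_k|\le K'N^{-1/2}$ for all $k\ne j$. Whenever $3N/2\le N_j\le2N$, we also have
$$\langle v,\delta_j\rangle\le-(c\kappa-K')N^{-1/2},\qquad|\delta_j|\le(C\kappa+K')N^{-1/2}.$$
Now fix $\kappa$ large compared with $K'$.

In Case 1, (8) and (12) give $Y_s\le-N^{-1/2}$ at the time $s$ when $N_j$ reaches $2N$. By (10), the $\mathbb P$-probability that this happens on $A$ tends to zero.

In Case 2, learner $j$ is best for nobody while its count grows from $\lceil3N/2\rceil$ to $2N$. The expected number of samples in such a stretch is at most $1/\rho$, so this has $\mathbb P$-probability $O(1/N)$.

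By Lemma A.1(a), $\mathbb P_N(A)\le2\varepsilon+o(1)$. By Lemma A.1(b), $\mathbb P(A)\le2\varepsilon$. Hence $\mathbb P(A)=0$.

**Step 6: Conclusion.** Each $i$ has a unique best learner $\gamma(i)$ in the limit, so its other allocations are summable. Thus $j_t=\gamma(i_t)$ eventually. The law of large numbers identifies the limit of each surviving $j$ as $\theta(\gamma^{-1}(j))$.

For the converse, start at a strict segmentation $\bar\Theta$ and hold the allocation at $\gamma$. Each survivor then sees an i.i.d. stream whose risk is minimized at $\bar\theta_j$. Given $\varepsilon$, there is a $k_0$ with the following property, with probability at least $1-\varepsilon$. For all $k\ge k_0$, the sum of the first $k$ losses has gradient at most $\varepsilon k$ at $\bar\theta_j$, and Hessian at least $ckI$ on the unit ball around it.

For small $\varepsilon$, this gives $|\delta_j|\le C\varepsilon$ after $k_0$ samples. Before that, $|\delta_j|\le Ck_0/\lambda$. So for large $\lambda$ the best learners never change, and the held allocation is the true one. ∎

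### B.2 Minimal covers

*Proof of Theorem 4.3.* Let $P_i$ project onto $U_i$. The excess risk of $j$ on $i$ is comparable to $|P_ie_j|^2$. Define $W_j=\operatorname{span}\{U_i:N_{ij}^t\to\infty\}$. These subspaces form a cover, and statement 3 implies statement 1.

**Step 1: Statements 1 and 2 are equivalent.** By Lemma A.3, the projection of $e_j$ onto $W_j$ tends to zero. Let $P_\perp$ project onto $W_j^\perp$. Both $P_\perp M$ and $P_\perp Z$ are eventually constant, so
$$e_j\to(P_\perp MP_\perp)^{-1}P_\perp(\lambda e_j^0+Z),$$
with the inverse taken on $W_j^\perp$. Given the tapes, the limit is one of countably many affine functions of $e_j^0$, indexed by the final counts. Each is onto the corresponding $W_j^\perp$. Since $e_j^0$ has a density, almost surely $P_ie_j^\infty\ne0$ whenever $U_i\not\subseteq W_j$.

**Step 2: The push.** For a unit vector $v$ and an even integer $H$, *pushing learner $k$ at time $t$* means adding $\kappa t^{-1/2}\langle v,x\rangle$ to the labels of the next $Ht$ entries of each of its tapes. Let $\mathbb P_t$ be the law of the observed process after pushing one or more learners. Its relative entropy is at most $CH\kappa^2$, so Lemma A.1 applies. All directions $v$ will come from a fixed finite set.

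Tapes with $P_lv=0$ are unaffected. As long as $k$ has read at most $Ht$ further entries of each other tape,
$$e_k-\kappa t^{-1/2}v=M^{-1}(\lambda e_k^0+Z)-\kappa t^{-1/2}M^{-1}M^tv.\tag{13}$$
Here $Z$ uses the unshifted noise, and the matrix $M^t$ at time $t$ has norm at most $Ct$.

Let $c_0=\beta_{\min}/(2m)$ and fix $\varepsilon>0$. There is a $K$ such that, for every $t$, with probability at least $1-\varepsilon$, the unshifted tapes of all learners satisfy $\Gamma\le K$ and $\Gamma\omega(c_0t)\le Kt^{-1/2}$. Choose $H$ large compared with $K$. On this event, Lemma A.3 gives two bounds.

- An unpushed learner $k$ with $U_i\subseteq W_k(c_0t)$ has $|P_ie_k|\le Kt^{-1/2}$.
- A pushed learner $k$ with $U_i\subseteq W_k(c_0Ht)$ and $P_iv\ne0$ has $|P_ie_k|\ge(c\kappa-K)t^{-1/2}$, while (13) holds. Indeed, the last term of (13) contributes at most $CK\kappa t^{-1/2}/H$.

Fix $\kappa$ so large that a learner of the second kind is strictly worse for $i$ than a learner of the first kind.

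**Step 3: The cover is minimal.** Let $A$ be the event that the set of pairs with $N_{ij}\to\infty$ equals a given set, whose cover $(W_j)$ is not minimal. Let $W_j^t$ be $W_j(c_0t)$, evaluated at time $t$. On $A$, for all large $t$, these subspaces form a cover and $W_j^t\subseteq W_j$. We push only when these two properties hold.

Let $C_j\subseteq W_j^t$ be the span of the captives of $j$ in the cover $(W_j^t)$. If $C_j=W_j$ for all $j$, the two covers would coincide and be minimal. So we can choose $j$ and a unit $v\in W_j$ orthogonal to $C_j$. Every $i$ with $P_iv\ne0$ then has $U_i\subseteq W_k^t$ for some $k\ne j$.

Push $j$ in direction $v$. For each such $i$, once $j$ has read $Ht/2$ further samples from $i$, it cannot be best for $i$ while (13) holds. The first of these tapes to pass $Ht$ further entries would thus have supplied $Ht/2$ samples while its allocation was decaying geometrically. This has probability $O(1/t)$.

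Otherwise, $j$ receives finitely many samples from every $i$ with $P_iv\ne0$. This is incompatible with $A$, since $v\in W_j$. Hence $\mathbb P_t(A)\le\varepsilon+o(1)$, and Lemma A.1 gives $\mathbb P(A)=0$.

**Step 4: Statement 1 implies statement 3.** Now let $A$ specify a set of pairs whose cover is minimal, with $U_i\subseteq W_j$ but $N_{ij}$ bounded. Fix a unit $v\in U_i$, and push every $k\ne j$ with $U_i\subseteq W_k$.

By Lemma A.1(a), we may assume on $A$ that the following hold at all times $s\ge t$. Every captive has supplied at least $\beta_{\min}s/2$ samples to its learner. Every $k$ with $U_i\not\subseteq W_k$ is worse for $i$ than $j$. No sample passes from $i$ to $j$.

Since captives span each $W_k$, Step 2 shows that $j$ is best for $i$ throughout $Ht/2\le s\le Ht$. In each such round, a sample passes from $i$ to $j$ with probability at least $\rho\beta_i$. So again $\mathbb P_t(A)\le\varepsilon+o(1)$, and $\mathbb P(A)=0$.

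**Step 5: Converse.** Given a minimal cover, choose $v_j\perp W_j$ with $P_iv_j\ne0$ whenever $U_i\not\subseteq W_j$. Let $e_j^0$ be $av_j$ plus an independent bounded perturbation with a density. Support $\alpha^0$ on pairs with $U_i\subseteq W_j$.

While $j$ sees features only in $W_j$, we have $\lambda M^{-1}v_j=v_j$. By Lemma A.3, all $P_i(e_j-av_j)$ are then bounded by a finite random variable that does not depend on $a$. With probability tending to one as $a\to\infty$, learner $j$ is therefore never best for a subpopulation outside $W_j$. The resulting cover is contained in the given one, and equals it by minimality. ∎

### B.3 Individual choice

*Proof of Proposition 4.6.* Condition on $\Theta^0$, with $\theta_j^0\ne\theta^\circ$. Define a law $\mathbb Q$ by drawing $\tilde\theta\sim\mathcal N(\theta_j^0,I/\lambda)$ and generating the labels of $j$ from $\tilde\theta$. Users still choose according to $\theta^\circ$.

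Under $\mathbb Q$, the posterior of $\tilde\theta$ is $\mathcal N(\theta_j,M^{-1})$. By martingale convergence, it tends to $\mathcal N(\theta_j^\infty,\Sigma)$, where $\Sigma=\lim M^{-1}$. Hence $\tilde\theta-\theta_j^\infty$ lies in the range of $\Sigma$. Since $\Sigma M\Sigma\preceq\Sigma$, it follows that $\sum\langle x,\tilde\theta-\theta_j^\infty\rangle^2<\infty$, summing over the samples of $j$.

For $\Delta\in\mathbb R^d$, let $E_\Delta$ be the event that $j$ receives infinitely many samples and $\sum\langle x,\Delta\rangle^2<\infty$. As $|x|\ge c$, on each trajectory the vectors $\Delta$ for which this holds lie in a proper subspace. By Fubini, $\mathbb P(E_\Delta)=0$ for almost every $\Delta$.

Given $\tilde\theta=\theta^\circ+\Delta$, the conditional relative entropies of $\mathbb Q$ with respect to $\mathbb P$ are $\frac12\langle x,\Delta\rangle^2$. Lemma A.2 thus gives $\mathbb Q(E_{\tilde\theta-\theta^\circ})=0$. So $\mathbb Q$-almost surely $\theta_j^\infty\ne\theta^\circ$ if $j$ receives infinitely many samples. The same holds with finitely many samples, because each update has an atomless conditional law.

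Finally, the predictive law of a label under $\mathbb Q$ is $\mathcal N(\langle\theta_j,x\rangle,1+h)$. The conditional relative entropies of $\mathbb P$ with respect to $\mathbb Q$ are therefore at most $p^2+h^2$. By (2) and Lemma A.2, the conclusion transfers to $\mathbb P$ on $\{\sum p^2<\infty\}$. ∎

*Proof of Theorem 4.5.* Condition on $\Theta^0$. Call a learner a *winner* if it converges to $\theta^\circ$, its share tends to one, and all its rivals have $\sum p^2<\infty$. Let $A$ be the event that there is no winner. By Proposition 4.6, it suffices to show that $\mathbb P(A)=0$.

**Step 1: Large subsamples are informative.** Slabs form a VC class. So with probability tending to one as $t\to\infty$, for all $s\ge t$, unit $v$ and $a>0$, at most $Cas+s^{2/3}$ of the first $s$ features satisfy $|\langle v,x\rangle|\le a$. Taking $a=k/(4Cs)$ shows that any $k\ge s^{3/4}$ of these features satisfy
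$$\sum xx^\top\succeq c\,k^3s^{-2}I.\tag{14}$$

**Step 2: A leader appears.** By (1) and (2), $\mathbb E\sum_{s<T}p_s^2\le C\log T$. Hence $\mathbb E\sum_{t\le s<2t}p_s^2\le C$ along some sequence $t\to\infty$, to which we restrict.

Fix $\varepsilon>0$. With probability at least $1-\varepsilon$, at most $t/4$ rounds in $[t,2t)$ have $p_s^2>K/t$. For a small constant $a$, with probability tending to one, at most $t/4$ of these rounds have $|\langle e_j,x_s\rangle|<a|e_j|$ for some $j$. In the remaining rounds, the chosen learner has $|e|\le K't^{-1/2}$. Some learner is chosen in at least $t/(2m)$ of them. At the last of these, (14) gives $M\succeq c_0tI$ for a constant $c_0>0$.

Let $\tau$ be the first time in $[t,2t)$ at which some learner satisfies both bounds, and $\tau=\infty$ if there is none. Then $\mathbb P(\tau=\infty)\le\varepsilon+o(1)$. Call this learner $1$.

**Step 3: Pushing the rivals.** For $j\ne1$, let $a_j$ point along $e_j^\tau$ and have length $\kappa t^{-1/2}$, where $\kappa\ge1$. Define $\mathbb Q$ by drawing independently
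$$\tilde\theta_j\sim\mathcal N\big(\theta_j^\tau+a_j,(M_j^\tau)^{-1}\big)$$
and generating the later labels of $j$ from $\tilde\theta_j$. The law of the features is unchanged. At time $s$, the posterior of $\tilde\theta_j$ has covariance $(M_j^s)^{-1}$ and mean
$$\hat\theta_j^s=\theta_j^s+(M_j^s)^{-1}M_j^\tau a_j .$$

Call $j$ *informed* once $M_j\succeq\Lambda tI$, and write $u=s/t$. For suitable constants $c_1,\Lambda,K_1$, each of the following has $\mathbb Q$-probability at least $9/10$ given $\mathcal F_\tau$.

1. For all $j\ne1$, $|\tilde\theta_j-\theta^\circ|\ge2c_1\kappa t^{-1/2}$. Indeed, a real Gaussian with mean at least $b>0$ lies in $[-ab,ab]$ with probability at most $Ca$, whatever its variance.
2. Every informed $j\ne1$ satisfies $|\theta_j^s-\tilde\theta_j|\le c_1\kappa t^{-1/2}$ at all times $s\ge\tau$. From the moment $j$ is informed, Doob's inequality bounds $\sup_s|\hat\theta_j^s-\tilde\theta_j|$ by $C(\Lambda t)^{-1/2}$ with the required probability. Also $|\hat\theta_j^s-\theta_j^s|\le C\kappa t^{-1/2}/\Lambda$.
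3. For all $s\ge\tau$, $V_1^s\le K_1(1+\log u)$, by (III).

By Azuma's inequality, with probability $1-o(1)$, the number of samples given to informed rivals during $[\tau,s)$ exceeds its compensator by at most $s^{3/4}$, for all $s$. Assume all these events and (14). In particular, informed rivals have $|e_j|\ge c_1\kappa t^{-1/2}$.

**Step 4: The leader wins.** We prove by induction that $M_1^s\succeq c_2sI$ for $s\ge\tau$, with $c_2$ chosen below. While this holds,
$$|e_1^s|^2\le\frac{K_1(1+\log u)}{c_2s}.\tag{15}$$
An informed rival is chosen only if $|\langle e_j,x\rangle|\le C|e_1|$. So the probability that any informed rival is chosen is at most $K_2u^{-1/4}/\kappa$, where $K_2$ depends on $c_2$.

By (14), up to time $s$, a rival collects at most
$$1+s^{3/4}+C(\Lambda ts^2)^{1/3}\le Csu^{-1/4}$$
samples before becoming informed. If $\kappa\ge K_2$, all rivals together therefore hold at most $C_3su^{-1/4}$ samples at time $s$. The constant $C_3\ge1$ depends on neither $c_2$ nor $\kappa$.

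Put $u_0=(2C_3)^4$. For $u\ge u_0$, the leader has at least $s/2$ samples, and (14) gives $M_1^s\succeq c_3sI$. For $u<u_0$, we have $M_1^s\succeq(c_0/u_0)sI$. Choosing $c_2=\min(c_3,c_0/u_0)$, and then $\kappa\ge K_2$, closes the induction.

Thus $e_1\to0$ and the leader's share tends to one. A user who chooses a rival has $p_s^2\le C|e_1^s|^2$. Summing (15) over dyadic blocks of $u$ gives
$$\sum_{s\ge\tau:\,j_s\ne1}p_s^2\le K'\sum_{l\ge0}(1+l)2^{-l/4}=:K_3.\tag{16}$$
So learner $1$ is a winner.

**Step 5: Returning to $\mathbb P$.** Let $\mathbb P_t$ follow the predictive laws of $\mathbb Q$ until the sum in (16) is about to exceed $K_3$, and follow $\mathbb P$ afterwards. A label of rival $j$ contributes relative entropy at most
$$h^2+p^2+\langle x,(M_j^s)^{-1}M_j^\tau a_j\rangle^2 .$$
The first two terms have bounded sums, by (2) and the stopping rule. By (1), the third terms sum to at most $Ca_j^\top M_j^\tau a_j\le C\kappa^2$. So Lemma A.1 applies.

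The laws $\mathbb P_t$ and $\mathbb Q$ agree on the event (16). Hence $\mathbb P_t(A\mid\mathcal F_\tau)\le3/10+o_P(1)$ on $\{\tau<\infty\}$. Lemma A.1(b) gives $\mathbb P(A\cap\{\tau<\infty\})\to0$. Thus $\mathbb P(A)\le\varepsilon$ for every $\varepsilon$. ∎

### B.4 Social welfare

*Proof of Theorem 4.7.* Fix a learner and sum (1) over its samples. By (2), the series $\sum h(\xi^2-1)/(1+h)$ converges and $h\to0$. The martingale $\sum p\xi/(1+h)$ is $o(\sum p^2)+O(1)$. Hence, as in Wei (1987), at time $T$,
$$(1+o(1))\sum p^2=\log\det M-V+O(1).$$

In the setting of Theorem 4.3, captives span $W_j$ and supply samples at a linear rate, while only finitely many features lie outside $W_j$. So $\log\det M=\dim W_j\cdot\log T+O(1)$. Lemma A.3 gives $V=O(1+T\omega(cT)^2)=O(\log\log T)$. Summing over learners proves the first claim.

In the setting of Theorem 4.5, the rivals contribute a finite amount. The winner eventually has $cTI\preceq M\preceq CTI$ by (14). The martingale law of the iterated logarithm gives $|Z|^2=O(T\log\log T)$, so $V=O(\log\log T)$. The limit is therefore $d$. ∎
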